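\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Reg}{\mathrm{Reg}}

\title{\LARGE \bf Learning Under Bounded Temporal Logic Constraints from a Safe Baseline: Near-Minimax Regret Independent of the Formula and Its Time Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the worst-case cost of reinforcement learning when a bounded temporal logic constraint must hold with a desired probability in every episode. The system is an unknown time-homogeneous Markov Decision Process with finite state and action sets $S$ and $A$. Episode returns lie in $[0,1]$, and a baseline policy is known to exceed the desired probability by a margin $\zeta$. Our algorithm meets the constraint in each of $K$ episodes. Its regret against the best feasible policy for each episode is $\tilde O(|S|\sqrt{|A|K}/\zeta)$. The bound has no additive burn-in term, and it does not depend on the formula, its automaton, or its time bound, even logarithmically. For $4\le|A|\le e^{|S|/160}$ and $\zeta\le1/2$, we prove a matching lower bound of order $\min\{K,|S|\sqrt{|A|K}/\zeta\}$ using a formula of polynomial size. The main ingredient is an exploration method whose analysis rests on spanning forests of Markov chains.
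\end{abstract}

\section{Introduction}
A robot that improves its behavior by reinforcement learning (RL) may have to keep doing its job while it learns. Bounded temporal logics (TL) describe such jobs, including the order of subtasks and their time windows. Under motion uncertainty, a natural requirement is that the job be completed with a given probability in every episode. Aksaray, Yaz{\i}c{\i}o\u{g}lu, and Asarkaya \cite{aya} posed the problem of learning an optimal policy for a Markov Decision Process (MDP) under this requirement. They prune actions and run Q-learning on a time-product MDP with $|S||Q|(T+1)$ states, where $Q$ is the state set of the automaton and $T$ is the time bound. Later work uses interval bounds on the transitions \cite{lin23}, or avoids the time-product by switching between two policies \cite{lin24}. These methods come without a bound on the reward lost relative to the best feasible policy.

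Finite-sample results for TL objectives \cite{fu}, and results for constrained MDPs applied to the product (e.g., \cite{liu21,stradi,liu26}), give bounds that grow polynomially with $|Q|$ and $T$. Both can be exponential in the length of the formula. Yet the formula and the clock are known, so it is not clear that they should make learning slower. For unconstrained problems with a time-invariant Markov reward, the dependence on $T$ can be removed entirely. This was first shown in \cite{lwy}. Regret $\tilde O(\sqrt{|S|^9|A|^3K})$ was obtained in \cite{zjd}, and asymptotically optimal regret in \cite{zzfd}; see also \cite{harder}. Those results do not cover a specification that singles out particular times or refers to the whole past, unless the state space is enlarged.

In this paper, we show that the minimax regret under a per-episode TL constraint is
\[
\tilde\Theta\big(\min\{K,\;|S|\sqrt{|A|K}/\zeta\}\big),
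\]
when returns lie in $[0,1]$ and a baseline with margin $\zeta$ is known. The hidden factors are logarithmic in $|S|$, $|A|$, and $K$ only. The upper bound (Theorem~\ref{th:upper}) holds for all parameters. The lower bound (Theorem~\ref{th:lower}) holds for all $K$ when $4\le|A|\le e^{|S|/160}$ and $\zeta\le1/2$.

The result goes beyond \cite{lwy,zjd,zzfd} in three respects: 1) the constraint and the return may be arbitrary functions of the trajectory, 2) the constraint holds in every episode, and 3) the rate is optimal for this class over the whole range of $K$. From \cite{zjd} we take the ideas of deleting rarely seen transitions from the model and of collecting initial samples by returning repeatedly to a state. Mixing a learned policy with a baseline appears in \cite{lin24,stradi}. The main new ingredient is a schedule that collects the initial samples in $\tilde O(|S|^2|A|)$ units of progress, however widely the transition probabilities differ in scale.

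\section{Preliminaries: Temporal Logic}
Let $AP$ be a set of atomic propositions. A bounded TL formula $\phi$ has a time bound $T$ such that the first $T+1$ letters of a word over $2^{AP}$ determine whether it satisfies $\phi$. Time Window Temporal Logic \cite{twtl} is one example. The temporally relaxed formulas of \cite{aya}, required to finish by time $T$, are another. The satisfying words can be recognized by a finite state automaton (FSA).

Our upper bound uses only the fact that $\phi$ defines a known set of trajectories of length $T$. Our lower bound uses only conjunctions and disjunctions of statements of the form ``proposition $p$ holds at time $t$''.

\section{Problem Statement}
\subsection{Model}
Consider an MDP with finite sets $S$ and $A$, a known labeling $l:S\to2^{AP}$, and unknown time-invariant transition probabilities $\Delta$. We call $j=(s,a)$ a \emph{pair} and $z=(j,s')$ a \emph{triple}. We write $\Delta_j$ for the next-state distribution of $j$, and $\Delta_z=\Delta_j(s')$. Let $n=|S|$ and $m=|S||A|$.

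An episode produces a trajectory $\omega=(s_0,a_0,\dots,s_T)$ and a return $\rho(\omega)$, which lies in $[0,1]$ for every feasible trajectory. The learner must be able to evaluate $\rho$ on trajectories that consist of pairs it has already tried. This covers a known trajectory objective. It also covers a normalized sum $\sum_t\gamma^tR(s_t,a_t)$ with an unknown deterministic reward $R\ge0$.

Policies may be randomized and history dependent. For a policy $\pi$ started at $s$, let $J(\pi,s)$ be the expected return and $C(\pi,s)$ the probability of satisfying $\phi$.

\subsection{Learning With A Constraint In Every Episode}
A guarantee for the first episode requires some prior knowledge.

\begin{assumption}\label{as:base}
A policy $\pi_0$ and a number $\zeta>0$ are known such that $C(\pi_0,s)\ge Pr_{des}+\zeta$ for every state $s$ at which an episode can start.
\end{assumption}

For instance, $\pi_0$ can be the Go-to policy of \cite{aya}, whenever the lower bound derived there exceeds $Pr_{des}$ by $\zeta$.

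The initial state $s^k$ of episode $k$ may depend arbitrarily on the past. This includes resets, as well as the protocol of \cite{aya}, in which an episode starts where the previous one ended. Let $\pi_k$ be the policy of episode $k\ge1$ given the past, including any random choice made at its start.

\begin{problem}\label{pr:main}
Given the number of episodes $K$, ensure that
\begin{equation}\label{eq:safe}
\Pr(\text{episode $k$ satisfies }\phi)\ge Pr_{des},\quad k=1,\dots,K,
\end{equation}
while minimizing the regret
\[
\Reg=\sum_{k=1}^K\big(J^*(s^k)-J(\pi_k,s^k)\big),
\]
where $J^*(s)=\max\{J(\pi,s):C(\pi,s)\ge Pr_{des}\}$.
\end{problem}

Note that the benchmark is the best feasible policy for each episode. It does not optimize where later episodes begin.

\section{Proposed Approach}
The difficulty is that a pair can be used anywhere between $1$ and $T$ times in an episode. A standard analysis pays for each doubling of its count, and therefore pays a factor $\log T$. We instead \emph{certify} a pair once its count is within a factor independent of $T$ of the largest count it is likely ever to have. Exploration episodes certify pairs, and planning episodes rely on certified pairs only.

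\subsection{Comparing Two Transition Models}
Let $d_H^2(P,P')=\frac12\|\sqrt P-\sqrt{P'}\|_2^2$. The first lemma is a form of the subadditivity of Hellinger distance \cite{jayram,foster}.

\begin{lemma}\label{le:change}
Run the same controller, for a bounded number of steps, under two possibly history-dependent transition models. Before transition $t$, let an \emph{alarm} ring with a history-dependent probability $\beta_t$, which is at least $d_H^2$ of the two next-state distributions. The controller may observe the alarms. Let $p$ and $p'$ be the probabilities that some alarm rings. Then $p'\le16p$, and every $[0,1]$-valued function $\psi$ of the history satisfies
\[
|E\psi-E'\psi|\le4\sqrt p,\qquad E'\psi\le2E\psi+32p.
\]
\end{lemma}
\begin{proof}
Give each history $\omega$ the mass $\sqrt{P(\omega)P'(\omega)}$, and let $a$ be the total mass of complete histories without an alarm. In one step, an alarm-free history passes at least a fraction $(1-\beta_t)^2\ge1-2\beta_t$ of its mass to alarm-free extensions. It passes a fraction $\beta_t$ to the history ending in a first alarm. By the Cauchy--Schwarz inequality, $1-a\le2\sqrt{pp'}$. Also $a\le1-(p+p')/2$. Hence $p'\le16p$ and $\|\sqrt P-\sqrt{P'}\|_2^2\le2(1-a)\le16p$. This norm bounds both $|E\psi-E'\psi|$ and $|\sqrt{E\psi}-\sqrt{E'\psi}|$.
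\end{proof}

\begin{lemma}\label{le:trunc}
Let $y_t\in[0,1]$ be revealed at step $t$. Suppose that, given the past, an event occurs at step $t$ with probability at most $c$ times the conditional mean of $y_t$. Then it occurs at some step with probability at most $(2c+1)E\min\{1,\sum_ty_t\}$.
\end{lemma}
\begin{proof}
Over the steps $t$ with $\sum_{u<t}y_u<1$, the sum of $y_t$ is at most $2\min\{1,\sum_ty_t\}$. Apply a union bound to these steps. Other steps exist only if $\sum_ty_t\ge1$.
\end{proof}

\subsection{Known Transitions And Optimistic Runs}
Fix $\delta\in(0,1/2]$. If $K<nm$, always playing $\pi_0$ has regret at most $\sqrt{nmK}$, so we assume $K\ge nm$. Set
\begin{gather*}
\xi=\sqrt{nm/K},\qquad\theta=\frac1{6(n+1)},\qquad\alpha=\frac{\xi\theta}{4n},\\
\ell=\lceil c_0\ln(mK/\delta)\rceil,\quad L=3\ell,\quad L'=\lceil64L/\alpha^2\rceil,\\
\Gamma=e^{3\ell},\quad H=\Big\lfloor\frac{\xi T}{2n(n+1)}\Big\rfloor,\quad T_1=T-(n+1)H.
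\end{gather*}
The absolute constant $c_0$ is chosen so that each of the finitely many polynomials in $m,K,\ell$ arising below is at most $\delta e^\ell$.

Let $N_j$ and $N_z$ count the uses of a pair and the occurrences of a triple over all episodes so far. Decisions within an episode use the statistics from its start.

\begin{definition}[Known Triples]
A triple is \emph{known} if $N_z\ge L$. An occurrence of a triple that is not yet known is a \emph{surprise}. Let $D_j$ be the longest streak of consecutive uses of $j$ without a surprise, or $1$ if there is none.

For a set $\cK$ of triples, let $\mu_j$ be the total probability of its triples at $j$. Let $\Delta^{\cK}_j$ be $\Delta_j$ conditioned on these triples, or a self-loop if $\mu_j=0$. The set of known triples at the start of episode $k$ is $\cK_k$.
\end{definition}

Each pair has at most $nL$ surprises, so
\begin{equation}\label{eq:ND}
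N_j\le3nL\,D_j.
\end{equation}

For $z=(j,s')$, let $\iota_z(c)$ be the number of uses of $j$ up to and including the $c$th occurrence of $z$. For a known triple, put
\[
c_z=\min\{N_z,L'\},\quad w_z=c_z/\iota_z(c_z),\quad a_z=\sqrt{L/c_z}.
\]
Let $\mathcal C_j$ consist of the distributions $v/\|v\|_1$ such that $v_z\in[w_ze^{-a_z},w_ze^{a_z}]$ for the known triples at $j$, and $v_z=0$ for the others. If $j$ has no known triple, $\mathcal C_j$ contains only the self-loop. We call the intervals \emph{valid} if each contains its $\Delta_z$.

\begin{definition}[Run]
For $h:S\times A\to[0,1]$, let $V_0^h=0$ and
\[
V_t^h(s)=\max_{j=(s,a)}\Big\{h(j)+(1-h(j))\max_{P\in\mathcal C_j}PV^h_{t-1}\Big\}.
\]
A \emph{run} $(h,t)$ lasts at most $t$ steps. At each step it selects a pair $j$ attaining this maximum for the remaining number of steps, and raises a \emph{flag} with probability $h(j)$. If a flag is raised, the run \emph{ends at $j$} without using $j$. Otherwise it uses $j$ and continues.
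\end{definition}

This is optimistic value iteration \cite{ucrl} restricted to known triples. The next lemma shows that triples seen $L'$ times need no further refinement, however long the run is. Part (b) is a controlled analogue of the $n/t$ bound in \cite{npz}. Stability under relative perturbations is used for stationary policies in \cite{zjd}, and the structure of the value sequence is also exploited in \cite{zzfd}.

\begin{lemma}\label{le:run}
Suppose that the intervals are valid in episode $k$.

(a) Under $\Delta^{\cK_k}$, every policy started at $s$ raises a flag within $t$ steps with probability at most $V_t^h(s)$.

(b) $V_T^h\le V^h_{T_1}+\xi$.

(c) There is a \emph{substitute} transition model under which the run $(h,t)$ from $s$ raises a flag with probability at least $V^h_t(s)-\xi\theta$. Each of its next-state distributions $P'$ at a pair $j$ satisfies
\begin{equation}\label{eq:subst}
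d_H^2(\Delta_j,P')\le6L\sum_{z\text{ at }j:\,N_z<L'}\frac{\Delta_z}{N_z+1}.
\end{equation}
\end{lemma}
\begin{proof}
Part (a) holds because $\Delta_j^{\cK_k}\in\mathcal C_j$.

For (b), drop the superscript $h$. The recursion is monotone and nonexpansive in the maximum norm. So $V_t$ is nondecreasing, $\sum_t\|V_t-V_{t-1}\|_1\le n$, and $\|V_t-V_{t-1}\|_\infty$ is nonincreasing. The last quantity is thus at most $n/t$. Since $T_1\ge T/2$, we get $V_T-V_{T_1}\le n(n+1)H/T_1\le\xi$.

For (c), let $P=v/\|v\|_1$ be the maximizing distribution at a step of the run. Put $v'_z=\Delta_z$ if $N_z\ge L'$ and $v'_z=v_z$ otherwise, and let $P'=v'/\|v'\|_1$. (If $j$ has no known triple, take $P'=P$; then \eqref{eq:subst} is trivial.) If $\vartheta$ is the angle between $\sqrt{\Delta_j}$ and $\sqrt{v'}$, then
\[
d_H^2(\Delta_j,P')=1-\cos\vartheta\le\sin^2\vartheta\le\|\sqrt{\Delta_j}-\sqrt{v'}\|_2^2.
\]
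An unknown triple contributes $\Delta_z\le L\Delta_z/(N_z+1)$ to the right side. A known triple with $N_z<L'$ contributes at most $\Delta_z(e^{a_z}-1)^2\le3L\Delta_z/N_z$. This proves \eqref{eq:subst}. The modified entries have $a_z\le\alpha/8$, so $|P-P'|\le(e^{\alpha/2}-1)P'\le\alpha P'$ entrywise.

Now follow the run under the substitute model. With $u$ steps left, let $M$ be the value of $V_u$ at the current state, or $1$ after a flag. Let $M^+$ be the next value of $M$, and let $d$ be the conditional mean of $|M^+-M|$. Under $P$ the drift of $M$ is zero, so under $P'$ its absolute value is at most $\alpha d$.

Consider $\Psi=\sum_{y\in S}|M-V_u(y)|\in[0,n]$. Replacing $M$ by $M^+$ raises the term of the current state from $0$ to $d$ in expectation. By Jensen's inequality, it lowers each other term by at most $\alpha d$ in expectation. Replacing $V_u$ by $V_{u-1}$ changes $\Psi$ by at most $n$ in total over all steps. Therefore $(1-n\alpha)E'\sum d\le2n$, and the total expected drift is at most $4n\alpha=\xi\theta$ in absolute value. The final value of $M$ is the indicator of a flag, which proves (c).
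\end{proof}

\subsection{Algorithms}
A rare transition may become visible only when the agent circles a loop many times. That transition may close a larger loop, which exposes a still rarer transition. For a fixed stationary policy, such loops can be nested at most $n$ deep. We therefore sample each pair in $n$ rounds, followed by a final check.

Each pair has a \emph{level} in $\{0,\dots,n+2\}$. It moves from level $0$ to level $1$ when it first has a known triple. After that, it moves up by one whenever Alg.~1 \emph{promotes} it. Levels change at the end of an episode. Pairs of level $n+2$ are \emph{certified}, and $U$ is the set of uncertified pairs.

If $H<2$, then $T\le4n(n+1)/\xi$. In this \emph{short case} we do not use levels or Alg.~1, and a pair is certified once it has been used.

\medskip\noindent\hrulefill\\
\textbf{Alg. 1: Exploration within one episode}
\begin{enumerate}
\item Perform the run $(\mathbf 1_U,T_1)$.
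\item Let $i$ be the pair at which the last run ended, $s$ its state, and $\lambda$ its level. If $\lambda=0$, go to step 6.
\item If $1\le\lambda\le n$, let $h_x$ equal $1$ on pairs of level below $\lambda$, $1/x$ on $i$, and $0$ elsewhere. If $V_H^{h_\infty}(s)\ge1-2\theta$, take $x=\infty$. Otherwise take the largest $x\in\{1,2,4,\dots\}$ with $V_H^{h_x}(s)\ge1-\theta$. Perform the run $(h_x,H)$.
\item If $\lambda=n+1$, let $h(j)=1$ on pairs of level at most $n$, and $h(j)=\min\{1,2\ell/D_j\}$ elsewhere. If $V_H^h(s)<1-\theta$, promote $i$ and go to step 6. Otherwise perform the run $(h,H)$.
\item If the run ended at a pair of level below $\lambda$, go to step 2. Otherwise, promote $i$ if $\lambda\le n$.
\item Use the pair at which the last run ended.
\end{enumerate}
After step 6, or as soon as a run finishes without a flag, act arbitrarily until the episode ends.\\
\noindent\mbox{}\hrulefill\medskip

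In step 3 the largest $x$ exists, because $V_H^{h_1}(s)=1$ and $V_H^{h_x}\le V_H^{h_\infty}+H/x$. The level decreases at each return to step 2. Hence there are at most $n+1$ runs of length $H$, and Alg.~1 fits into $T$ steps.

For planning, let $\hat\Delta_j$ be the empirical next-state distribution of a certified pair. Simulate a policy $\pi$ from $s^k$ under $\hat\Delta$, and stop if it selects a pair in $U$. A stopped trajectory counts as a violation and receives any return in $[0,1]$, such as the reward collected so far. Before each use of a certified pair $j$, let an alarm ring with probability $\min\{1,n\ell/N_j\}$. Policies may toss and observe these coins themselves.

Let $\hat J(\pi)$ and $\hat C(\pi)$ be the simulated return and satisfaction probability. Let $\hat q(\pi)$ and $\hat p(\pi)$ be the simulated probabilities of stopping and of some alarm. Define
\[
u(\pi)=\hat q(\pi)+\xi+4\hat p(\pi)/\xi.
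\]

\noindent\hrulefill\\
\textbf{Alg. 2: Learning under the TL constraint}\\
In each episode $k$, do one of the following.
\begin{enumerate}
\item \emph{Exploration episode.} If $H\ge2$ and $V_{T_1}^{\mathbf 1_U}(s^k)\ge\xi$, execute Alg.~1 with probability $\zeta$, and $\pi_0$ otherwise.
\item \emph{Planning episode.} Otherwise, find
\begin{equation}\label{eq:plan}
\bar\pi\in\arg\max\{\hat J+u\;:\;\hat C+u\ge Pr_{des}\}.
\end{equation}
Execute $\bar\pi$ with probability $w=\zeta/(\zeta+2u(\bar\pi))$, and $\pi_0$ otherwise. If \eqref{eq:plan} is infeasible, execute $\pi_0$.
\end{enumerate}
\noindent\hrulefill

\subsection{The Good Event}
Let $\kappa=1/H$. For $j=(s,a)$, let $g_j$ be the largest expected number of uses of $j$ from $s$ in the true MDP, discounted by $1-\kappa$ per step. A stationary deterministic policy attains it. In the short case, put $g_j=1$.

Let $j_t$ and $z_t$ be the pairs and triples of episode $k$. With all statistics taken at the start of that episode, define
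\begin{align*}
X_k&=\min\Big\{1,\sum_t\frac{\mathbf 1\{N_{z_t}<L'\}}{N_{z_t}+1}\Big\},\\
Y_k&=\min\Big\{1,\sum_t\frac{\mathbf 1\{j_t\text{ has level}\ge n+1\}}{D_{j_t}}\Big\},\\
W_k&=\min\Big\{1,\sum_{t:\,j_t\notin U}\frac1{N_{j_t}}\Big\}.
\end{align*}
Let $I_k$ indicate a promotion by Alg.~1. In the short case, $Y_k=I_k=0$. We write $E_k$ for expectation given the past and $s^k$.

\begin{lemma}\label{le:good}
With probability at least $1-\delta$, the following hold throughout.
\begin{itemize}
\item[(G1)] $|\ln(\Delta_z\iota_z(c)/c)|\le\sqrt{L/c}$ whenever $\Delta_z>0$ and $L\le c\le L'$.
\item[(G2)] $1-\mu_j\le\ell/D_j$ for the current known set.
\item[(G3)] A run $(h_x,H)$ that leads to the promotion of $i$ selects $i$ at least $e^{-\ell}x$ times.
\item[(G4)] $N_j\le\Gamma g_j$.
\item[(G5)] $d_H^2(\Delta_j,\hat\Delta_j)\le n\ell/N_j$ whenever $g_j/\Gamma\le N_j\le\Gamma g_j$.
\item[(G6)] $\sum_kE_kX_k\le2\sum_kX_k+2\ell$, and likewise for $Y$, $W$, and $I$.
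\end{itemize}
\end{lemma}
\begin{proof}
Draw an independent sequence of successors for each pair in advance.

(G1) A geometric variable with success probability $p$ has moment generating function at most $(1-t/p)^{-1}$ for $t<p$. Chernoff's bound therefore limits the tail of $\Delta_z\iota_z(c)/c$ beyond $y$, on either side of $1$, by $e^{-c(y-1-\ln y)}$. For $\ln y=\pm\sqrt{L/c}$ this is at most $e^{-L/3}=e^{-\ell}$.

(G2) During each of the at most $nL+1$ streaks, $\mu_j$ is constant. The streak exceeds $\ell/(1-\mu_j)$ with probability at most $e^{-\ell}$, and $\mu_j$ never decreases.

(G3) In each run, the first $\lfloor e^{-\ell}x\rfloor$ selections of $i$ raise a flag with probability at most $e^{-\ell}$.

(G4) This is immediate in the short case. Otherwise, any $H$ consecutive steps use $j$ at most $3g_j$ times in expectation, and $T/H\le4n(n+1)/\xi$. Apply Markov's inequality.

(G5) For Bernoulli sample means $\hat p_N$, the maximal form of Chernoff's bound gives $\mathrm{kl}(\hat p_N,p)\le\ell/N_0$ for all $N\ge N_0$, except with probability $2e^{-\ell}$. Also $(\sqrt{\hat p_N}-\sqrt p)^2\le\mathrm{kl}(\hat p_N,p)$. Apply this to each triple and each of the $O(\ell)$ dyadic blocks $[N_0,2N_0)$ that meet $[g_j/\Gamma,\Gamma g_j]$.

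(G6) The process $\exp\sum_k(E_kX_k/2-X_k)$ is a supermartingale, so this fails with probability at most $e^{-\ell}$.

The total failure probability is $e^{-\ell}$ times a polynomial in $m,K,\ell$.
\end{proof}

For the rest of this section we work on this event. By (G1), the intervals are valid. The first known triple of a pair has $\iota_z(L)\le nL$. Together with (G1), (G2), and \eqref{eq:ND}, this gives
\begin{equation}\label{eq:mu}
\mu_j\ge\frac1{3n},\qquad1-\mu_j\le\frac{3nL\ell}{N_j}
\end{equation}
for every pair of level at least $1$.

\subsection{Certified Pairs Have Enough Samples}
In this subsection $H\ge2$. A \emph{selection} $B$ is a set of pairs with distinct states, and we identify its pairs with their states. The \emph{$(B,\cK)$-chain} at $j\in B$ is killed with probability $\kappa$, and otherwise moves according to $\Delta_j^{\cK}$. It \emph{stops} when it is killed or leaves $B$.

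\begin{lemma}\label{le:promo}
Suppose that $i$ is promoted in episode $k$ from a level $\lambda\in\{1,\dots,n\}$, with parameter $x$. Call a pair \emph{low} if its level in that episode is below $\lambda$. For any selection $B\ni i$, start the $(B,\cK_k)$-chain at $i$.

(a) With probability at least $\theta/2$, it stops without visiting a low pair.

(b) With probability at least $\theta/(4x)$, it does so without returning to $i$.

Moreover, $N_i\ge e^{-\ell}x$ after episode $k$.
\end{lemma}
\begin{proof}
A flag was raised at $i$, so $x$ is finite and $V_H^{h_{2x}}<1-\theta$ at the state of $i$. Extend $B$ to a stationary policy. By Lemma~\ref{le:run}(a), this policy raises no flag of $h_{2x}$ in $H$ steps with probability above $\theta$. Independently, killing occurs within $H$ steps with probability at least $1/2$. So the chain stops without a flag with probability at least $\theta/2$, which gives (a).

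Let $q$ be the probability in (b). Splitting by the number $r$ of visits to $i$ gives
\[
\theta/2\le\sum_{r\ge1}\Big(1-\frac1{2x}\Big)^rq\le2xq.
\]
The last claim is (G3), since every selection of $i$ in the run is followed by a use of $i$.
\end{proof}

We compare these chains with the true one through spanning forests. Each triple $z=(j,s')\in\cK$ gives an edge from $j$ to $s'$ of weight $(1-\kappa)\Delta_z$, and an edge from $j$ to a cemetery of weight $\kappa\Delta_z$. A \emph{forest} on $B$ chooses one edge out of each $j\in B$ without creating a cycle or a self-loop. Its weight is the product of its edge weights.

Let $Z_B(\cK)$ be the total weight of the forests, with $Z_\emptyset=1$. Let $F_{B,i}(\cK)$ be the weight of those in which the path from $i$ ends at the cemetery. We omit $\cK$ when it contains all triples.

Suppose that $\mu_j>0$ on $B$, and let $G_i^B$ be the expected number of visits to $i$ by the $(B,\cK)$-chain started there. The forest formulas for Markov chains (see \cite{pitman}) state that
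\begin{equation}\label{eq:forest}
G_i^B=\frac{\mu_iZ_{B\setminus i}(\cK)}{Z_B(\cK)},\qquad
\Pr\nolimits_i(\text{killed})=\frac{F_{B,i}(\cK)}{Z_B(\cK)}.
\end{equation}
The factor $\mu_i$ appears because the weights out of $j$ are $\mu_j$ times the transition probabilities.

Both $Z_B$ and $F_{B,i}$ are nondecreasing in $\cK$. The restriction of a forest is a forest. Hence, for a partition $B=B_1\cup B_2$ and for any $\cK$,
\begin{align}
Z_B&\le Z_{B_1}Z_{B_2},\label{eq:split}\\
Z_B&\le Z_B(\cK)+\sum_{i\in B}(1-\mu_i)Z_{B\setminus i}.\label{eq:missing}
\end{align}
For \eqref{eq:missing}, note that a forest not counted in $Z_B(\cK)$ uses a missing edge at some $i$.

The next lemma is the core of the analysis. It does not require the levels to rise together, which matters because some pairs are rarely reachable. Let $f(0)=0$ and $f(r)=r+r\log_2r$.

\begin{lemma}\label{le:forest}
If every pair of a selection $B$ has level at least $|B|+1$ at the start of episode $k$, then
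\[
Z_B\le\Gamma^{f(|B|)}Z_B(\cK_k).
\]
\end{lemma}
\begin{proof}
We use induction on $r=|B|$, for all $k$ at once. The case $r=0$ is trivial. For $i\in B$, let $k_i<k$ be the episode in which $i$ was promoted from level $r$ to level $r+1$, and let $x_i$ be the parameter used.

\noindent\textbf{Case 1}: For every $i\in B$, all pairs of $B$ had level at least $r$ at the start of episode $k_i$. By Lemma~\ref{le:promo}(b), $G_i^B\le4x_i/\theta$ for the set $\cK_{k_i}$. The induction hypothesis, \eqref{eq:forest}, and \eqref{eq:mu} give
\begin{align*}
Z_{B\setminus i}&\le\Gamma^{f(r-1)}Z_{B\setminus i}(\cK_{k_i})\\
&\le\Gamma^{f(r-1)}\,\frac{12nx_i}\theta\,Z_B(\cK_k).
\end{align*}
For the set $\cK_k$, we have $1-\mu_i\le3nL\ell e^\ell/x_i$ by \eqref{eq:mu} and Lemma~\ref{le:promo}. Thus \eqref{eq:missing} yields
\[
Z_B\le\big(1+ne^{2\ell}\Gamma^{f(r-1)}\big)Z_B(\cK_k)\le\Gamma^{f(r)}Z_B(\cK_k).
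\]

\noindent\textbf{Case 2}: For some $i\in B$, the set $B_0\subset B$ of pairs with level below $r$ at the start of episode $k_i$ is nonempty. We split $B$ into two parts that interact weakly.

Let $b=\theta/(2n)$ and start with $B_2=B_0$. As long as the $(B,\cK_{k_i})$-chain reaches $B_2$ with probability above $1-b$ from some pair outside $B_2$, add that pair to $B_2$. By the strong Markov property, every added pair reaches $B_0$ with probability above $1-nb=1-\theta/2$. So $i$ is never added, by Lemma~\ref{le:promo}(a). We obtain a partition into nonempty sets $B_1$ and $B_2$ such that, from each pair of $B_1$, the chain reaches $B_2$ with probability at most $1-b$.

This property depends only on the transitions out of $B_1$. It therefore also holds for the set $\cK'$ that agrees with $\cK_{k_i}$ on $B_1$ and with $\cK_k$ on $B_2$. For $\cK'$, all pairs of $B$ have $\mu_j>0$. Let $r_1=|B_1|$, $r_2=|B_2|$, and $r'=\min\{r_1,r_2\}$. We claim that
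\begin{equation}\label{eq:factor}
Z_B(\cK')\ge b^{r'}Z_{B_1}(\cK')Z_{B_2}(\cK').
\end{equation}

Write the smaller part as $\{v_1,\dots,v_{r'}\}$, call the other part $O$, and put $O_t=\{v_1,\dots,v_t\}$. A trip from $v_t$ to $O$ and back includes a passage from $B_1$ to $B_2$. Its probability is thus at most $1-b$, also for the chain restricted to $O\cup O_t$. Hence
\[
G_{v_t}^{O\cup O_t}\le G_{v_t}^{O_t}+(1-b)G_{v_t}^{O\cup O_t}.
\]
By \eqref{eq:forest}, this means
\[
\frac{Z_{O\cup O_t}(\cK')}{Z_{O\cup O_{t-1}}(\cK')}\ge b\,\frac{Z_{O_t}(\cK')}{Z_{O_{t-1}}(\cK')}.
\]
Multiplying over $t$ proves \eqref{eq:factor}.

The induction hypothesis applies to $B_1$ in episode $k_i$, where its levels are at least $r\ge r_1+1$. It applies to $B_2$ in episode $k$. Using \eqref{eq:split}, \eqref{eq:factor}, $1/b\le\Gamma$, and $Z_B(\cK')\le Z_B(\cK_k)$, we get
\[
Z_B\le\Gamma^{f(r_1)+f(r_2)+r'}Z_B(\cK_k).
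\]
The exponent is at most $f(r)$, because $r'\le r/2$.
\end{proof}

\begin{lemma}\label{le:cert}
(a) A pair $i$ of level at least $n+1$ has $N_i\ge g_i\Gamma^{-f(n)-1}$.

(b) A certified pair has $N_i\ge g_i/\Gamma$.
\end{lemma}
\begin{proof}
Let $B^*\ni i$ be a selection of $n$ pairs that attains $g_i$. Then $1/g_i$ is the probability that the true $B^*$-chain from $i$ is killed before returning to $i$.

(a) Suppose that $i$ is promoted from level $n$ in episode $k$, with parameter $x$. Let $B$ consist of the pairs of $B^*$ whose level in that episode is at least $n$. Let $q(\cK)$ be the probability that the $(B,\cK)$-chain from $i$ is killed before returning to $i$ or leaving $B$. Since $\Pr_i(\text{killed})=G_i^Bq(\cK)$, \eqref{eq:forest} gives
\[
q(\cK)=\frac{F_{B,i}(\cK)}{\mu_iZ_{B\setminus i}(\cK)}.
\]
Lemma~\ref{le:promo}(b), applied to $B^*$, gives $q(\cK_k)\ge\theta/(4x)$. Lemma~\ref{le:forest} applies to $B\setminus i$, which has at most $n-1$ pairs. Therefore
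\[
\frac1{g_i}\ge\frac{F_{B,i}}{Z_{B\setminus i}}\ge\frac{F_{B,i}(\cK_k)}{\Gamma^{f(n)}Z_{B\setminus i}(\cK_k)}\ge\frac{\theta}{12nx\,\Gamma^{f(n)}}.
\]
Now use $x\le e^\ell N_i$.

(b) Consider the function $h$ in step 4 of the episode $k$ that certifies $i$. By (G2), $\mu_j(1-1/D_j)\ge1-h(j)$ for every $j$. Follow $B^*$ in the true MDP, and mark each use of $i$ with probability $1/D_i$. The probability of seeing neither a mark nor a triple outside $\cK_k$ in $H$ steps is at least
\[
E^{\Delta^{\cK_k}}\prod_{t<H}\big(1-h(j_t)\big)>\theta,
\]
by Lemma~\ref{le:run}(a). So the true chain is killed before any mark with probability at least $\theta/2$. Splitting by the number of visits, as in Lemma~\ref{le:promo}, gives $\theta/2\le D_i/g_i$. Since $D_i\le N_i$, the claim follows.
\end{proof}

Part (b) holds trivially in the short case as well.

\subsection{Constraint Satisfaction And Regret}
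Lemma~\ref{le:cert}(a) leaves a gap that is exponential in $n$. Only its logarithm enters the next bound.

\begin{lemma}\label{le:sums}
$\sum_kX_k=O(nm\ell)$, $\sum_kY_k=O(nm\ell^2)$, $\sum_kW_k=O(m\ell)$, and $\sum_kI_k\le m(n+1)$.
\end{lemma}
\begin{proof}
The last bound counts levels. For the others we use $\min\{1,y\}\le\log_2(1+y)$ for $y\ge0$, and telescope. Each triple contributes at most $1+\log_2L'$ to $\sum X_k$. Each pair contributes at most $\log_2\Gamma^2$ to $\sum W_k$, by (G4) and Lemma~\ref{le:cert}(b).

For $Y$, fix a pair $j$ and consider the episodes after it reaches level $n+1$. At most $nL$ of them contain a surprise at $j$. The others form at most $nL+1$ groups, each lying within one streak. Let $D'$ and $D''$ be the values of $D_j$ before and after a group. After $r$ uses within the group, $D_j\ge(D'+r)/2$. So the group contributes at most
\[
2\log_2\frac{D'+D''}{D'}\le2+2\log_2\frac{D''}{D'}.
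\]
Over all groups, $D_j$ grows by a factor of at most $\Gamma^{f(n)+3}$, by \eqref{eq:ND}, (G4), and Lemma~\ref{le:cert}(a). The total for $j$ is $O(nL+f(n)\ell)=O(n\ell^2)$.
\end{proof}

\begin{lemma}\label{le:explore}
The number of exploration episodes is $O(nm\ell^3/(\zeta\xi))$.
\end{lemma}
\begin{proof}
Condition on a past with valid intervals, and on Alg.~1 being executed in episode $k$. Give each run its substitute model from Lemma~\ref{le:run}(c). Under these models, the first run raises a flag with probability at least $\xi/2$. Each later run does so with probability at least $1-3\theta$. Hence step 6 is reached with probability at least $\xi/4$.

Apply Lemma~\ref{le:change} with alarm probabilities given by the right side of \eqref{eq:subst}, capped at $1$. By Lemma~\ref{le:trunc}, the true probability of an alarm is at most $(12L+1)EX_k$. In the true MDP, therefore,
\[
\xi/4\le2\Pr(\text{step 6})+32(12L+1)EX_k.
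\]

Step 6 can be reached in three ways. First, the pair may have level $0$, in which case $X_k\ge1/L$. Second, a promotion may occur. Third, the run of step 4 may raise a flag at a pair of level at least $n+1$. Such a pair is used whether or not its flag is raised, so Lemma~\ref{le:trunc} bounds the probability of this by $(4\ell+1)EY_k$. It follows that $E[X_k+Y_k+I_k]=\Omega(\xi/\ell)$.

Alg.~1 is executed with probability $\zeta$, so every exploration episode has $E_k[X_k+Y_k+I_k]=\Omega(\zeta\xi/\ell)$. Now apply (G6) and Lemma~\ref{le:sums}.
\end{proof}

\begin{theorem}[Constraint Satisfaction And Regret]\label{th:upper}
Let Assumption~\ref{as:base} hold. For every bounded TL formula, every time bound $T$, and every $\delta\in(0,1/2]$, Alg.~2 has the following properties with probability at least $1-\delta$: $C(\pi_k,s^k)\ge Pr_{des}$ for all $k\le K$, and
\[
\Reg\le c\,\frac{|S|\sqrt{|A|K}}\zeta\,\ln^3\frac{|S||A|K}\delta.
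\]
With suitably adjusted inputs, it satisfies \eqref{eq:safe} exactly, and
\[
E\,\Reg\le c\,\frac{|S|\sqrt{|A|K}}\zeta\,\ln^3(2|S||A|K).
\]
Here $c$ is an absolute constant.
\end{theorem}
\begin{proof}
Work on the good event, and note that $nm/\xi=K\xi=|S|\sqrt{|A|K}$.

\noindent\textbf{Case 1 (exploration episodes)}: The satisfaction probability is at least $(1-\zeta)(Pr_{des}+\zeta)\ge Pr_{des}$. Each such episode has regret at most $1$. By Lemma~\ref{le:explore}, their total regret is within the stated bound.

\noindent\textbf{Case 2 (planning episodes)}: By Lemma~\ref{le:cert}(b), (G4), and (G5), Lemma~\ref{le:change} applies to $\Delta$ and $\hat\Delta$, in either order, for the process stopped at $U$. The return and the indicator of $\phi$ each lie between two functions of the stopped process, obtained by assigning $0$ or $1$ to stopped trajectories. Since $4\sqrt{\hat p}\le\xi+4\hat p/\xi$, every policy satisfies
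\[
|J-\hat J|\le u,\qquad|C-\hat C|\le u.
\]
In particular, an optimal feasible policy is feasible in \eqref{eq:plan}. With $\bar u=u(\bar\pi)$, we obtain
\[
J(\bar\pi,s^k)\ge J^*(s^k)-2\bar u,\quad C(\bar\pi,s^k)\ge Pr_{des}-2\bar u.
\]
Because $2w\bar u=(1-w)\zeta$, the mixture with $\pi_0$ meets the constraint. Its regret is at most $2w\bar u+1-w\le4w\bar u/\zeta$.

It remains to sum $w\bar u$. Let $q$ and $p$ be the true probabilities of stopping and of an alarm under $\bar\pi$. Lemma~\ref{le:change} gives
\[
\bar u\le q+2\xi+68p/\xi,
\]
and Lemma~\ref{le:trunc} gives $p\le(2n\ell+1)E^{\bar\pi}W_k$.

We also have $q\le2\xi+LE^{\bar\pi}X_k$. Indeed, if $H\ge2$, the probability of reaching $U$ through known triples only is at most $V_T^{\mathbf 1_U}(s^k)<2\xi$, by Lemma~\ref{le:run}(a,b). Any unknown triple gives $X_k\ge1/L$. In the short case, using a pair of $U$ gives $X_k=1$.

Since $\bar\pi$ is executed with probability $w$,
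\[
w\bar u\le4\xi+LE_kX_k+\frac{68(2n\ell+1)}\xi E_kW_k.
\]
By (G6) and Lemma~\ref{le:sums}, the sum over $k$ is $O(K\xi+nm\ell^2/\xi)$. This proves the first statement.

For the second statement, if $\zeta\le K^{-1/2}$, always playing $\pi_0$ suffices. Otherwise, run Alg.~2 with $\delta=\zeta/(2K)$, threshold $Pr_{des}+\delta$, and margin $\zeta/2$. Each episode then satisfies $\phi$ with probability at least $(1-\delta)(Pr_{des}+\delta)\ge Pr_{des}$. Mixing an optimal policy with $\pi_0$ shows that the higher threshold lowers $J^*$ by at most $\delta/\zeta$. This change and the failure event together add at most $1$ to the expected regret.
\end{proof}

\begin{remark}[Unconstrained Learning]
Taking $\phi$ to be true, $Pr_{des}=0$, and $\zeta=1$ gives regret $\tilde O(|S|\sqrt{|A|K})$ for an arbitrary known trajectory objective with values in $[0,1]$. In particular, this holds for maximizing the probability of a bounded TL formula.
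\end{remark}

\begin{remark}[Computation]
The regret is independent of $\phi$ and $T$, but the computation is not. Alg.~1 performs value iteration on $S$. If $\phi$ is given by an FSA and the return is a sum of discounted rewards, \eqref{eq:plan} is a linear program on the time-product MDP, with one extra bit recording whether an alarm has rung.
\end{remark}

\section{Lower Bound}
In this section, we construct a scenario in which the rate of Theorem~\ref{th:upper} cannot be improved beyond logarithmic factors. The constraint asks the agent to predict the outcome of a randomly assigned action, which forces it to learn whole next-state distributions. A related extra factor of $|S|$ occurs in the sample complexity of reward-free RL \cite{jin}, and the amplification of errors by $1/\zeta$ occurs in constrained MDPs \cite{vaswani}. Here there is a single formula, known in advance.

\begin{theorem}[Lower Bound]\label{th:lower}
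Let $4\le|A|\le e^{|S|/160}$, $\zeta\in(0,1/2]$, $K\ge1$, and $Pr_{des}=1/2$. There are a formula over state labels, of size polynomial in $|S|$ and $|A|$ and with $T\le|S|$, and a family of MDPs with the following properties. The MDPs share a fixed initial state, a known Markov reward, and a baseline satisfying Assumption~\ref{as:base}. Every learner that satisfies \eqref{eq:safe} on the whole family has, on some member,
\[
E\,\Reg\ge c'\min\big\{K,\;|S|\sqrt{|A|K}/\zeta\big\},
\]
where $c'>0$ is an absolute constant.
\end{theorem}
\begin{proof}
Let $d=\lfloor n/10\rfloor\ge n/20$ and $b=\lfloor\log_2(|A|-2)\rfloor$. We use two actions $+$ and $-$, and $2^b$ \emph{test} actions $a\in\{0,1\}^b$. Any remaining actions duplicate $-$.

Assign to the test actions words $c_a\in\{0,1\}^d$ at pairwise Hamming distance at least $d/4$. A greedy choice works, because a ball of radius $d/4$ has at most $2^de^{-d/8}$ points and $2^b\le e^{d/8}$. The unknown parameter is a sign $\sigma(x,a,y)$ for all $x,y\in\{1,\dots,d\}$ and all test actions $a$. There are $\nu=d^22^b=\Omega(n^2|A|)$ signs. Put
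\[
\epsilon=\min\big\{1/8,\sqrt{\nu/(24K)}\big\}.
\]

At the initial state, action $+$ earns reward $1$, and there is no other reward. Every other action leads to the state \emph{good} with probability $1/2+\zeta$, and to \emph{bad} otherwise. This provides the baseline.

After action $+$, the system passes through $b$ layers of two states, choosing uniformly in each. These choices spell a test action $a^*$. It then moves to a state $(x,+)$ with $x$ uniform. From $(x,+)$ or $(x,-)$, action $\pm$ leads to $(x,\pm)$. From the same states, a test action $a$ draws $y$ uniformly and leads to
\[
\begin{cases}
(y,c_a(y),\sigma(x,a,y))&\text{with probability }1/2,\\
(y,c_a(y),-\sigma(x,a,y))&\text{with probability }1/2-\epsilon,\\
\textit{bad}&\text{with probability }\epsilon.
\end{cases}
\]
These outcomes, and \emph{good}, are absorbing. The construction uses at most $3+2b+6d\le n$ states. The others are unreachable, and each state has its own label.

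Let $T=b+d+2$. The formula holds if \emph{good} is reached, or if both of the following hold:
\begin{enumerate}
\item the states at times $b+2,\dots,b+d+1$ have the form $(x,\tau_1),\dots,(x,\tau_d)$;
\item the state at time $T$ is $(y,c_{a^*}(y),\tau_y)$ for some $y$.
\end{enumerate}
Listing the possibilities for $a^*$, $y$, and $\tau_y$ gives a formula of polynomial size.

If the agent declares the signs $\tau$ and then tests $a^*$, it succeeds with probability $1/2$ minus $\epsilon$ times the fraction of indices $y$ with $\tau_y\ne\sigma(x,a^*,y)$. If it tests another action, it succeeds with probability at most $3/8\le1/2-\epsilon$. Any other behavior fails. Hence $J^*=1$, and the regret of an episode is the probability of not starting with $+$.

Draw $\sigma$ uniformly, and fix an episode $k$. We may assume that the learner samples a deterministic policy at its start. This policy specifies a declaration for every $(x,a^*)$, and thus an estimate of $\sigma$. Entries that it does not specify are set to $+$. Let $\chi$ be the fraction of wrong signs in this estimate. If the policy starts with $+$, it satisfies $\phi$ with probability at most $1/2-\epsilon\chi$.

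We bound $E\chi$ by Assouad's method. Reveal $y$ to the learner after every test, which can only help it. Each episode then samples at most one sign. Flipping that sign changes the outcome distribution by a Kullback--Leibler divergence of
\[
\epsilon\ln\frac1{1-2\epsilon}\le3\epsilon^2.
\]
Averaged over $\sigma$ and over the sign that is flipped, the divergence between the laws of the history is at most $3\epsilon^2K/\nu\le1/8$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$. Therefore $E\chi\ge\frac12(1-\frac14)=\frac38$.

Let $r_k$ be the probability, averaged over $\sigma$, that episode $k$ does not start with $+$. By \eqref{eq:safe},
\[
\frac12\le\frac12+r_k\zeta-\epsilon\Big(\frac38-r_k\Big).
\]
It follows that
\[
r_k\ge\frac{3\epsilon}{8(\zeta+\epsilon)}\ge\frac3{16}\min\Big\{1,\frac\epsilon\zeta\Big\}.
\]
If $\epsilon=1/8$, then $\epsilon/\zeta\ge1/4$. Otherwise $\epsilon=\Omega(n\sqrt{|A|/K})$. Summing over $k$ proves the bound on average over $\sigma$, and hence for some $\sigma$.
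\end{proof}

\section{Conclusion}
We have shown that, given a baseline with margin $\zeta$ and returns in $[0,1]$, a bounded TL constraint can be met with the desired probability in every episode at a regret of $\tilde O(|S|\sqrt{|A|K}/\zeta)$. This rate is optimal up to logarithmic factors in the range covered by Theorem~\ref{th:lower}. Although an optimal policy may need the full time-product MDP, the number of episodes needed to learn it is governed by the physical MDP and the margin.

Two questions remain open: 1) for which fragments of TL the factor $|S|$ can be lowered to $\sqrt{|S|}$ without introducing a dependence on $T$, and 2) whether a similar bound holds against a benchmark that also plans where the next episode starts.

\end{document}
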